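\documentclass[envcountsame,envcountreset,envcountsect]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\op}[1]{\mathbf{#1}}
\newcommand{\EX}{\op{EX}}
\newcommand{\AX}{\op{AX}}
\newcommand{\EF}{\op{EF}}
\newcommand{\AG}{\op{AG}}
\newcommand{\Finf}{\op{F}^{\infty}}
\newcommand{\bind}{{\downarrow}x.}
\newcommand{\rt}{\mathit{root}}
\newcommand{\HB}{\mathcal{HB}}
\newcommand{\ectl}{\ensuremath{\mathcal{ECTL}}}
\newcommand{\TWOEXP}{\textup{\textbf{2EXPTIME}}}
\newcommand{\inn}{\mathit{in}}
\newcommand{\out}{\mathit{out}}

\begin{document}

\title{Satisfiability of One-Variable Hybrid ECTL+Past:\\ A Simple Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Weber showed that satisfiability over trees is \TWOEXP-complete for the
hybrid branching-time logics with one state variable that range from the
logic of ``next'' and ``eventually'' to \ectl+Past. A short proof of this
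theorem is given. It applies to trees of any fixed degree $k\geq 2$, to
trees of uniform but unspecified degree, and to all finitely branching
trees without leaves.

For the upper bound, all binders of a formula are merged into one universal
quantifier over nodes. This quantifier is then eliminated by an elementary
construction on non-deterministic Streett tree automata. No alternating,
two-way or pebble automata are involved, and the only result about automata
taken from the literature is the non-emptiness test.
\end{abstract}

\section{Introduction}

Hybrid logics add to modal logic the means to give a name to a state and to
recognize that state later. The name is a state variable, and the binder
$\downarrow$ attaches it to the current state. In temporal logic this is
expensive: already over linear time, two variables make satisfiability
non-elementary. With one variable, the linear-time problem is
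\textbf{EXPSPACE}-complete \cite{SchwentickW07,BozzelliL10}.

In \cite{Weber07,Weber09a}, Weber introduced the corresponding
branching-time logics. His main theorem says that, with one variable,
satisfiability is \TWOEXP-complete from the logic of $\op X$ and $\op F$ up
to \ectl+Past. He translates formulas into two-way alternating automata
with a pebble, and most of the work lies in simulating these by
non-deterministic automata. The simulation starts from memoryless
determinacy, distinguishes four kinds of rejecting paths, summarizes upward
and downward loops with and without the pebble, and verifies the summaries
between breakpoints obtained from K\"onig's Lemma. Later papers treat
hybrid $\mathcal{CTL}^+$ \cite{KaraWLS09} and, with another kind of pebble
automata, forgettable past \cite{Weber09b}.

The purpose of this paper is to prove Weber's theorem without this
machinery. The upper bound takes three steps.
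\begin{enumerate}
\item After renaming subformulas, the question is whether there is a tree
  in which a single \emph{binder-free} formula holds for \emph{every} value
  of the variable.
\item For one value of the variable, the variable is just a proposition. The
  usual tableau gives a non-deterministic automaton of exponential size.
\item The runs of this automaton for all values of the variable can be
  checked together, at the cost of a second exponential. Two runs that
  enter a subtree not containing the variable in the same state may
  continue alike, so a bounded number of runs has to be followed at a time.
\end{enumerate}
The lower bound is a direct encoding of alternating Turing machines. It
needs only the modalities $\EX$ and $\EF$ and works on binary trees.

Several ingredients are known. The renaming goes back to Scott
\cite{Scott62}. Weber uses it to avoid nested binders
\cite[Lemma~4.3]{Weber07}; our observation is that it leaves only one
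universal quantifier, so that the pebble is superfluous. The tableau follows
\cite{VardiW86,StreettE89}. Closure of tree automata under universal
quantification is a consequence of complementation
\cite{Rabin69,MullerS95}, which we do not use. For infinite words,
Boigelot, Fontaine, and Vergain \cite{BoigelotFV23} also eliminate a
universal first-order quantifier without complementing automata on infinite
words. Merging runs according to a priority order is a classical device
\cite{McNaughton66}, and our version is close to the token ranks of Esparza
and K\v{r}et\'{\i}nsk\'y \cite{EsparzaK14}. The lower bound writes
computations along paths as in \cite{VardiS85}, and it finds the preceding
configuration as Weber finds the preceding row of a tiling, by a counter and
a jump to the root.

Section~\ref{sec:defs} fixes the logics and the automata.
Section~\ref{sec:sat} contains the lower bound, the first two steps, and the
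main theorem. The third step is carried out in Section~\ref{sec:automata},
and Section~\ref{sec:conclusion} closes with two questions.

\section{Preliminaries}\label{sec:defs}

A \emph{tree} is a non-empty prefix-closed set
$T\subseteq\{1,2,\ldots\}^*$ in which the children of each node $v$ are
$v1,\ldots,vd$ for some finite $d\geq1$, the \emph{degree} of $v$. The root
is $\varepsilon$. The tree is \emph{$k$-ary} if all degrees are $k$. The
subtree $T_v$ consists of $v$ and the nodes below it. A \emph{path} is an
infinite sequence of nodes, each a child of the one before. A tree over an
alphabet $\Sigma$ comes with a labeling $V:T\to\Sigma$, which we suppress in
the notation. Formulas are interpreted in trees whose labels are sets of
propositions.

\subsection{Hybrid Branching-Time Logics}

The formulas of one-variable hybrid \ectl+Past are given by
\begin{align*}
\alpha::={}&p\mid x\mid\rt\mid\neg\alpha\mid\alpha\wedge\alpha
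 \mid\bind\alpha\mid @_x\alpha\mid @_{\rt}\alpha\mid{}\\
&\EX\alpha\mid\op E\alpha\op U\alpha\mid\op A\alpha\op U\alpha
 \mid\op E\Finf\alpha\mid\op Y\alpha\mid\alpha\op S\alpha,
\end{align*}
where $p$ is a proposition. We write $T,v,m\models\alpha$ if $\alpha$ holds
at the node $v$ when $x$ denotes the node $m$. The atoms $p$, $x$, and $\rt$
hold if $p\in V(v)$, $v=m$, and $v=\varepsilon$, respectively, and
\[
\begin{array}{lcl}
T,v,m\models\bind\alpha&\quad\text{iff}\quad&T,v,v\models\alpha,\\
T,v,m\models @_x\alpha&\text{iff}&T,m,m\models\alpha,\\
T,v,m\models @_{\rt}\alpha&\text{iff}&T,\varepsilon,m\models\alpha.
\end{array}
\]
The other operators leave $m$ unchanged. The quantifiers $\op E$ and $\op A$
range over the paths starting at $v$. A path satisfies $\op X\alpha$ if
$\alpha$ holds at its second node, $\alpha\op U\beta$ if $\beta$ holds at
some node and $\alpha$ at all earlier ones, and $\Finf\alpha$ if $\alpha$
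holds infinitely often. The formula $\op Y\alpha$ says that $v$ has a parent
satisfying $\alpha$, and $\alpha\op S\beta$ is $\alpha\op U\beta$ read along
the finite sequence of nodes from $v$ up to the root.

Besides the Boolean abbreviations, with $\oplus$ for exclusive or, we use
$\op F\alpha:=\top\op U\alpha$, $\op P\alpha:=\top\op S\alpha$,
$\AX\alpha:=\neg\EX\neg\alpha$, and $\AG\alpha:=\neg\EF\neg\alpha$. As in
\cite{Weber07}, $\HB(C)$ is the fragment whose temporal operators come from
the set $C$.

A tree $T$ is a \emph{model} of $\varphi$ if $T,v,m\models\varphi$ for some
nodes $v,m$. Since the logic can tell siblings apart, satisfiability depends
on the degrees allowed. We consider the following \emph{standard classes} of
trees:
\begin{itemize}
\item the $k$-ary trees, for a fixed $k\geq2$;
\item the trees that are $k$-ary for some $k$;
\item all trees.
\end{itemize}
The first two correspond to the definition in \cite{Weber07}, with $k$ read
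as fixed or as free.

\subsection{Tree Automata}

By an \emph{automaton} we mean a non-deterministic Streett tree automaton
$A=(Q,\Sigma,I,\Delta,\Omega)$. It has a finite set $Q$ of states, a finite
alphabet $\Sigma$, initial states $I\subseteq Q$, transitions
$\Delta\subseteq Q\times\Sigma\times Q^+$, and a set $\Omega$ of
\emph{pairs} $(E,F)$ with $E,F\subseteq Q$. A \emph{run} on $T_v$ is a map
$\rho:T_v\to Q$ such that $(\rho(u),V(u),\rho(u1)\cdots\rho(ud))\in\Delta$
for every $u\in T_v$, where $d$ is the degree of $u$. The run \emph{starts}
in $\rho(v)$. It is \emph{accepting} if, for every pair $(E,F)$, every path
that visits $E$ infinitely often also visits $F$ infinitely often. The
automaton \emph{accepts} $T$ if some accepting run on $T$ starts in $I$. We
call $A$ \emph{set-based} if membership of $(q,\sigma,q_1\cdots q_d)$ in
$\Delta$ depends only on $q$, $\sigma$, and the set $\{q_1,\ldots,q_d\}$.

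\begin{proposition}[\cite{PitermanP06}]\label{prop:empty}
For an automaton with finitely many transitions, given explicitly in size
$s$ and having $h\geq1$ pairs, it can be decided in time $(sh)^{O(h)}$
whether it accepts some tree.
\end{proposition}

In \cite{PitermanP06}, this is stated for Streett games: with $a$ vertices,
$b$ edges, and $h$ pairs, they are solved in time $O(b\,a^{h+1}h\,h!)$.
Non-emptiness is the game in which one player picks a transition and the
other picks a child.

\section{Complexity of the Satisfiability Problem}\label{sec:sat}

We begin with the lower bound. It rests on the fact that \TWOEXP{} equals
alternating exponential space \cite{ChandraKS81}.

\begin{proposition}\label{prop:hard}
Over each standard class, satisfiability of $\HB(\op X,\op F)$ is hard for
\TWOEXP.
\end{proposition}
\begin{proof}
Fix an alternating exponential-space machine $M$ all of whose computations
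halt. On input $z$, let it work on $L=2^n\geq|z|+3$ cells, with $n$
polynomial in $|z|$, and never visit the first and the last cell, which hold
the blank $\square$. We may assume that each configuration has two possibly
equal successors, and that a step with two different successors changes
only the control state: a choice is first stored and then executed. A
halting configuration is its own successor. We call a configuration
\emph{good} if $M$ accepts from it.

Configurations are words of length $L$ over a fixed alphabet $\Gamma$, with
the state attached to the letter under the head. There are functions
$f_0,f_1:\Gamma^3\to\Gamma$ that compute each cell of the two successors
from the old cell and its neighbors. They differ only if the middle letter
carries a state. We write successive configurations one after another along
a path. Since their outer cells are blank, $f_0$ and $f_1$ remain correct
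across the borders.

The propositions are the letters in $\Gamma$ and bits $t_0,\ldots,t_n$,
which are made to count modulo $2L$ along every path:
\[
\varphi_{\mathit{count}}=\AG\,\bind\AX\bigwedge_{i\leq n}
 \Bigl(t_i\leftrightarrow @_x\bigl(t_i\oplus\bigwedge_{j<i}t_j\bigr)\Bigr).
\]
Let $e_i$ abbreviate $t_i\leftrightarrow @_xt_i$. Given the counter, the
formula
\[
\mathit{prev}=\EF x\wedge\bigwedge_{i<n}e_i\wedge\neg e_n\wedge
 \neg\EF\bigl(e_n\wedge\EF(\neg e_n\wedge\EF x)\bigr)
\]
holds exactly at the ancestor of $x$ at distance $L$, if there is one.
Indeed, the first three conjuncts define the ancestors at distance
$L,3L,5L,\ldots$\,. The last conjunct holds at distance $L$, because $t_n$
changes only once in $L$ steps. It fails at the other distances, as
witnessed by the ancestors at distance $2L$ and $L$.

Let $a_0\cdots a_\ell$ be the initial configuration without its trailing
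blanks. For $a,b,c\in\Gamma$, let $\mathit{next}_{abc}$ be
$\EX f_0(a,b,c)\wedge\EX f_1(a,b,c)$ if $b$ carries a universal state, and
$\EX f_0(a,b,c)\vee\EX f_1(a,b,c)$ otherwise. Let $\mathit{rej}$ be the
disjunction of the letters carrying a rejecting state. Put
\begin{align*}
\varphi_{\mathit{init}}&=\bigwedge_{j\leq\ell}(\AX)^ja_j\;\wedge\;
 (\AX)^\ell\AG\,\bind(@_{\rt}\EF\mathit{prev}\vee\AX\square),\\
\mathit{window}_{abc}&=@_{\rt}\EF\bigl(\mathit{prev}\wedge a\wedge
 \EX(b\wedge\EX(c\wedge\EF x))\bigr),\\
\varphi_{\mathit{step}}&=\AG\,\bind\bigwedge_{a,b,c\in\Gamma}
 (\mathit{window}_{abc}\to\mathit{next}_{abc}),\\
\varphi_z&=\rt\wedge\varphi_{\mathit{count}}\wedge\varphi_{\mathit{init}}
 \wedge\varphi_{\mathit{step}}\wedge\AG\neg\mathit{rej}.
\end{align*}
This formula is computable in polynomial time. The part
$\varphi_{\mathit{init}}$ writes the initial configuration and one more
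blank at the depths $0,\ldots,L$. For $j>L$, the part
$\varphi_{\mathit{step}}$ computes a letter at depth $j$ from the letters at
the depths $j-L-1$, $j-L$, and $j-L+1$.

If $M$ accepts $z$, label the $k$-ary tree, for any $k\geq2$, with the
counter and one letter per node so that every path from the root spells a
computation consisting of good configurations. After a universal
configuration with two different successors, give the one cell in which they
differ its first value at the first child and its second value at the other
children. After any other configuration, write one good successor. This is a
model of $\varphi_z$.

Conversely, suppose that $M$ rejects $z$ and that $\varphi_z$ has a model,
of whatever degrees. We follow a path, selecting one true letter at each
node, so as to spell a computation without good configurations. The first
$L+1$ letters come from $\varphi_{\mathit{init}}$, and each further one from
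$\varphi_{\mathit{step}}$. A choice arises only at the head cell of the
preceding configuration. If that configuration is universal, both letters
are available, and we take one that gives a successor that is not good.
Otherwise neither successor is good, and we take any available letter. Since
the computation halts, we reach a rejecting state, contradicting
$\AG\neg\mathit{rej}$.\qed
\end{proof}

We turn to the upper bound. A formula is \emph{binder-free} if $\downarrow$
does not occur in it.

\begin{lemma}\label{lem:normal}
From a formula $\varphi$, one can compute in polynomial time a binder-free
formula $\psi$ of length $O(|\varphi|)$, using fresh propositions, with the
following property. A tree $T$ is a model of $\varphi$ if and only if the
fresh propositions can be interpreted in $T$ so that $T,m,m\models\psi$ for
all nodes $m$.
\end{lemma}
\begin{proof}
The formula $\varphi_0=@_{\rt}\EF\,\bind @_{\rt}\EF\varphi$ holds everywhere
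in a model of $\varphi$ and nowhere in any other tree. Take a fresh
proposition $p_\alpha$ for each subformula $\bind\alpha$ of $\varphi_0$. Let
$\beta^*$ be $\beta$ with its outermost subformulas of this form replaced by
their propositions, and put
\[
\psi=\varphi_0^*\wedge\bigwedge_{\bind\alpha}
 (p_\alpha\leftrightarrow\alpha^*).
\]
The truth of $\bind\alpha$ does not depend on the value of $x$. By induction
from the innermost binders outwards, the equivalences therefore hold at all
pairs $(m,m)$ if and only if each $p_\alpha$ labels exactly the nodes
satisfying $\bind\alpha$. In that case, $\varphi_0^*$ and $\varphi_0$ have
the same truth value.\qed
\end{proof}

For a tree $T$ over $\Sigma$ and a node $m$, let $T^m$ be the tree over
$\Sigma\times\{0,1\}$ in which $m$ is \emph{marked} by the additional bit
$1$ and all other nodes get the bit $0$.

\begin{lemma}\label{lem:tableau}
For every binder-free formula $\psi$, there is a set-based automaton
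$A_\psi$ with $2^{O(|\psi|)}$ states and $O(|\psi|)$ pairs that accepts
$T^m$ if and only if $T,m,m\models\psi$. Membership in its components can be
tested in polynomial time.
\end{lemma}
\begin{proof}
One operator covers all eventualities. Let $\op E(\alpha,\beta,\gamma)$ say
that some path from the current node satisfies $\alpha\op U\beta$, or has
$\alpha$ always and $\gamma$ infinitely often. We rewrite $\psi$ by
\begin{gather*}
\op E\alpha\op U\beta\equiv\op E(\alpha,\beta,\bot),\qquad
\op E\Finf\gamma\equiv\op E(\top,\bot,\gamma),\\
\op A\alpha\op U\beta\equiv
 \neg\op E(\neg\beta,\neg\alpha\wedge\neg\beta,\top).
\end{gather*}
Let $\Phi$ consist of $x$, $\rt$, and the $O(|\psi|)$ distinct subformulas
of the result. Below, $\eta=\op E(\alpha,\beta,\gamma)$ ranges over the
formulas of this form in $\Phi$. Each of them gets a \emph{flag} $\hat\eta$,
which is used to select a witnessing child.

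A state is a set of flags and formulas from $\Phi$. We say that a node
\emph{claims} the members of its state. The automaton checks the following
at every node $v$, for all formulas in $\Phi$.
\begin{enumerate}
\item[(A1)] $v$ claims an atom iff the atom is true at $v$, where $x$ is
  read off the mark. It claims $\neg\alpha$ iff it does not claim $\alpha$,
  and $\alpha\wedge\beta$ iff it claims both conjuncts.
\item[(A2)] $v$ claims $\EX\alpha$ iff some child claims $\alpha$, and
  $\op Y\alpha$ iff it has a parent claiming $\alpha$. It claims
  $\alpha\op S\beta$ iff it claims $\beta$, or claims $\alpha$ and has a
  parent claiming $\alpha\op S\beta$.
\item[(A3)] For $y\in\{x,\rt\}$, the node $v$ agrees with all its children
  on $@_y\alpha$. If $v$ claims $y$, then it claims $@_y\alpha$ iff it
  claims $\alpha$.
\item[(A4)] $v$ claims $\eta$ iff it claims $\beta$, or claims $\alpha$ and
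  has a child claiming $\eta$.
\item[(A5)] If $v$ claims $\hat\eta$, it claims $\eta$. If it claims $\eta$
  but not $\beta$, some child claims $\hat\eta$.
\item[(A6)] If $v$ claims $x$, it claims $\psi$.
\end{enumerate}
The clauses for $\rt$, $\op Y$, and $\op S$ define the initial states when
$v=\varepsilon$, and otherwise belong to the transition at the parent of
$v$. All other clauses belong to the transition at $v$. The automaton is
thus set-based. For each $\eta$, two pairs require of every path:
\begin{enumerate}
\item[(A7)] Infinitely many nodes claim $\gamma$ or do not claim $\hat\eta$.
\item[(A8)] If infinitely many nodes claim $\gamma$, then infinitely many
  claim $\eta$ or do not claim $\alpha$.
\end{enumerate}

Suppose that these conditions hold on $T^m$. We show by induction on
formulas that each node claims exactly those formulas of $\Phi$ that are
true at it when $x$ denotes $m$. Then (A6) gives $T,m,m\models\psi$. All
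cases except $\eta$ are immediate from (A1)--(A3), using induction on the
depth for $\op S$. If $v$ claims $\eta$, follow flagged children by (A5)
until $\beta$ holds. By (A4), $\alpha$ holds until then. If $\beta$ is never
reached, $\gamma$ holds infinitely often by (A7). So $\eta$ is true at $v$.
Now let $\eta$ be true at $v$ but not claimed, and take a witnessing path.
By (A4), a node that satisfies $\alpha$ and does not claim $\eta$ has no
child claiming $\eta$. If the path satisfies $\alpha\op U\beta$, we thus
reach a node that satisfies $\beta$ and does not claim $\eta$, contradicting
(A4). Otherwise the path has $\alpha$ always, $\gamma$ infinitely often, and
no claim of $\eta$, contradicting (A8).

Conversely, suppose that $T,m,m\models\psi$, and let every node claim the
formulas true at it. For a node satisfying $\eta$, let its \emph{rank} be
the least number of downward steps, through nodes satisfying $\eta$, to a
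node satisfying $\beta\vee\gamma$. A witnessing path shows that the rank is
finite. At each node satisfying $\eta\wedge\neg\beta$, give the flag
$\hat\eta$ to one child of least rank among those satisfying $\eta$. On a
path violating (A7), the rank would eventually decrease at every step, which
is impossible. The other conditions follow directly from the semantics.\qed
\end{proof}

The main theorem follows by combining the two lemmas with the construction
of the next section.

\begin{theorem}\label{th:main}
For every $C\subseteq\{\op U,\op Y,\Finf,\op P,\op S\}$, satisfiability of
$\HB(\op X,\op F,C)$ over each standard class of trees is complete for
\TWOEXP.
\end{theorem}
\begin{proof}
Hardness is Proposition~\ref{prop:hard}. Given a formula $\varphi$ of length
$n$, take $\psi$ from Lemma~\ref{lem:normal} and $A_\psi$ from
Lemma~\ref{lem:tableau}, where $\Sigma$ consists of the sets of propositions
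of $\psi$. Theorem~\ref{th:forall} yields an automaton $B$ with
$2^{2^{O(n)}}$ states and $2^{O(n)}$ pairs that accepts $T$ if and only if
$T,m,m\models\psi$ for all $m$. So $\varphi$ is satisfiable in a standard
class if and only if $B$ accepts a tree in that class.

For fixed $k$, restrict $B$ to its transitions of degree $k$. For the other
two classes, Lemma~\ref{lem:degree} bounds the degree by some $K=2^{O(n)}$.
We then restrict $B$ to each degree $k\leq K$ in turn, or to all degrees up
to $K$ at once, respectively. In every case, $2^{2^{O(n)}}$ transitions
remain, and they can be listed in time $2^{2^{O(n)}}$.
Proposition~\ref{prop:empty} decides non-emptiness in time
$\bigl(2^{2^{O(n)}}\bigr)^{2^{O(n)}}=2^{2^{O(n)}}$.\qed
\end{proof}

\begin{remark}
B\"uchi acceptance would not suffice in Lemma~\ref{lem:tableau}. By a
theorem of Rabin \cite{Rabin70}, no non-deterministic B\"uchi automaton
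recognizes the binary trees whose root satisfies $\neg\op E\Finf p$. For the
same reason, the two translations in \cite{Weber07}, from formulas to pebble
automata and from these to non-deterministic B\"uchi automata, cannot both
preserve the language of this formula as stated there. The proof above
covers negated fairness formulas as well.
\end{remark}

\section{Universal Quantification over One Node}\label{sec:automata}

This section is independent of the logic. It shows how one automaton can
check all positions of the mark.

\begin{theorem}\label{th:forall}
Let $A$ be an automaton over $\Sigma\times\{0,1\}$ with $N-1\geq1$ states
and $h$ pairs. There is an automaton $B$ over $\Sigma$ with $2^NN^{2N}$
states and at most $Nh$ pairs that accepts $T$ if and only if $A$ accepts
$T^m$ for all $m\in T$. A transition of $B$ of degree $d$ can be recognized
by testing $N^{O(d)}$ transitions of $A$.
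\end{theorem}

A run on $T^m$ consists of a finite part, leading from the root to $m$, and
of runs on the subtrees that branch off this part. These subtrees contain no
mark. Call a run of $A$ on $T_v$ \emph{plain} if it is accepting and reads
the bit $0$ everywhere. At each node $v$, the automaton $B$ guesses a set
$U_v$ of states for the finite parts, and it follows plain runs in $N$
numbered \emph{slots}. A slot may abandon its run and start a new one,
provided that a slot with a smaller number takes over the abandoned state.

\begin{proof}[of Theorem~\ref{th:forall}]
Add to $A$ a non-initial state that occurs in no pair and, on every letter,
sends itself to all children. Now $A=(Q,\Sigma\times\{0,1\},I,\Delta,\Omega)$
has $N$ states, and every subtree has a plain run. For a node $v$ of degree
$d$, with $w$ ranging over its children, we write $q\to_v^b(q_w)_w$ if
$(q,(V(v),b),q_{v1}\cdots q_{vd})\in\Delta$.

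The state of $B$ at $v$ consists of a set $U_v\subseteq Q$ and two maps
$\inn_v,\out_v:\{1,\ldots,N\}\to Q$. They give the state in which each slot
enters and leaves $v$. Let $D_v$ be the range of $\out_v$. The conditions
are, for all nodes $v$ and slots $i$:
\begin{enumerate}
\item[(B1)] $U_\varepsilon\subseteq I$.
\item[(B2)] There is a transition $q\to_v^1(q_w)_w$ with $q\in U_v$ and
  $q_w\in D_w$ for all $w$.
\item[(B3)] For every child $u$ of $v$ and every $r\in U_u$, there is a
  transition $q\to_v^0(q_w)_w$ with $q\in U_v$, $q_u=r$, and $q_w\in D_w$
  for all $w\neq u$.
\item[(B4)] $\out_v(i)\to_v^0(\inn_w(i))_w$.
\item[(B5)] $\inn_v(i)=\out_v(j)$ for some $j\leq i$.
\item[(B6)] On every path with $\inn(i)=\out(i)$ at all but finitely many
  nodes, the sequence of the states $\out(i)$ satisfies all pairs of $A$.
\end{enumerate}
Condition (B1) defines the initial states. Conditions (B2)--(B5) define the
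transitions and can be tested by exhaustive search. Condition (B6) takes one
pair for each slot $i$ and each $(E,F)\in\Omega$: if $\out(i)\in E$
infinitely often, then infinitely often $\out(i)\in F$ or
$\inn(i)\neq\out(i)$.

\smallskip
\emph{Suppose that $B$ accepts $T$.} We first show that every state
$\out_v(i)\in D_v$ starts a plain run on $T_v$. Assign a slot $s(u)$ to each
$u\in T_v$ as follows. Put $s(v)=i$, and for a child $w$ of $u$ use (B5) to
choose $s(w)\leq s(u)$ with $\out_w(s(w))=\inn_w(s(u))$. By (B4), the map
$u\mapsto\out_u(s(u))$ is a run reading only the bit $0$. Along a path, $s$
never increases, so it is eventually a constant $j$. From then on
$\inn(j)=\out(j)$, and (B6) shows that the run is accepting.

Now fix $m$. Choose a transition at $m$ by (B2), and extend it to the
ancestors of $m$, one at a time, by (B3). The state reached at the root is
initial by (B1). Every subtree $T_w$ that branches off is entered in a state
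from $D_w$, and we complete it with a plain run. Each path ends up in one of
these subtrees, so $A$ accepts $T^m$.

\smallskip
\emph{Suppose that $A$ accepts each $T^m$}, say by the run $\rho_m$. Put
$U_v=\{\rho_m(v)\mid m\in T_v\}$. Working downwards, we let each slot hold a
plain run on the current subtree. At the root, the slots enter with
arbitrary plain runs. At any other node $v$, each slot enters with the
restriction to $T_v$ of the run with which it left the parent. Let
$\inn_v(i)$ be the state at $v$ of the run entering in slot $i$.

If $\inn_v$ takes $c$ different values, reserve for each of them the least
slot with this value. These slots keep their runs. There are $N-c$ other
slots, and at most $N-c$ states that start a plain run on $T_v$ but are not
values of $\inn_v$. For each such state, put a plain run starting in it into
an unreserved slot of its own. All remaining slots keep their runs. Let
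$\out_v(i)$ be the state at $v$ of the run now in slot $i$.

Condition (B4) holds by construction, and (B5) holds because of the reserved
slots. The run in slot $i$ is replaced only where $\inn(i)\neq\out(i)$. On a
path as in (B6), the slot therefore eventually follows a single plain run,
which proves (B6). Finally, $D_w$ contains every state that starts a plain
run on $T_w$. In particular, $\rho_m(w)\in D_w$ whenever $m\notin T_w$. So
(B2) is witnessed by the transition of $\rho_v$ at $v$, and (B3), for
$r=\rho_m(u)$ with $m\in T_u$, by the transition of $\rho_m$ at $v$. All
$\rho_m$ start in $I$, which gives (B1).\qed
\end{proof}

For trees of fixed degree, the proof of Theorem~\ref{th:main} is now
complete. The other two standard classes need a bound on the degree.

\begin{lemma}\label{lem:degree}
In Theorem~\ref{th:forall}, let $A$ be set-based and put $K=3N^2$. If $B$
accepts a tree, then it accepts one with all degrees at most $K$. If it
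accepts a $k$-ary tree with $k>K$, then it accepts a $K$-ary tree.
\end{lemma}
\begin{proof}
The added state leaves $A$ set-based. Fix a run of $B$ satisfying
(B1)--(B6). At a node $v$, take one transition witnessing (B2) and the $N$
transitions in (B4). For each of them and each state that it sends to some
child, select one child receiving this state. In addition, for each
$s\in Q$, select $N$ children $w$ with $s\in D_w$, or all of them if there
are fewer. At least one and at most $(N+1)N+N^2\leq K$ children of $v$ are
selected. Both claims follow if (B1)--(B6) survive the deletion of any set
of unselected children, together with their subtrees, throughout the tree.

Conditions (B1), (B5), and (B6) are inherited, and (B2) and (B4) survive
because $A$ is set-based. For (B3), let $u$ be a remaining child of $v$, let
$r\in U_u$, and take the transition that witnessed (B3) before. Suppose that
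it sent a state $s$ to deleted children only. Then $s\in D_w$ for an
unselected child $w$, so $s\in D_{w'}$ for $N$ selected children $w'$. For
each state still received, protect one remaining child that receives it,
taking $u$ for $r$. Fewer than $N$ children are protected. Hence some $w'$
is unprotected, and we send $s$ to it in place of its present state. This
regains $s$ and loses no state. By repeating the step, we restore the
original set of states, and so obtain a transition as required in (B3).\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have reproved that satisfiability is \TWOEXP-complete for the
one-variable hybrid logics from $\HB(\op X,\op F)$ to hybrid \ectl+Past. The
two exponentials have separate sources: the first is the ordinary tableau,
and the second is one universal quantifier over nodes. Weber's further
result on non-emptiness of alternating one-pebble automata is neither used
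nor reproved.

Two questions suggest themselves.
\begin{itemize}
\item In the upper bound, the temporal operators are analyzed only in
  Lemma~\ref{lem:tableau}. For which other base logics does the method give
  the optimal bound?
\item Can Theorem~\ref{th:forall} also shorten the non-emptiness proofs for
  the pebble automata of \cite{Weber07,Weber09b}?
\end{itemize}

\end{document}
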